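# Empirical Bayes on nonnormal vector observations: A Lindeberg condition for Stein's method

Claude

*Autonomous unpublished manuscript*

## Summary

The means of $k$ independent $p$-vectors are to be estimated. The errors have identity covariance matrix, but their distributions are otherwise arbitrary. A rule is judged by the proportion it loses of the savings made by the best linear rule. The smallest proportion that can be guaranteed, over all means and all orthogonal transformations of the errors, is shown to equal a Lindeberg fraction up to universal constants. Whenever this fraction is below a universal constant, one rule, the same for all error distributions, attains the optimal order and dominates the Gauss–Markov estimator. The Efron–Morris plus-rule also attains the optimal order if $k\ge 10p$ and the third absolute moments are at most $k^{1/2}$ in every direction. However, there is an error distribution with all moments below the third under which the positive-part James–Stein rule fails to dominate for every $k$.

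*Some key words:* Empirical Bayes; Gauss–Markov estimator; Heavy tails; Leverage; Lindeberg condition; Relative savings loss; Stein's estimator.

## 1. Introduction

Suppose that $k$ problems each yield a data vector with $p$ co-ordinates,

$$x_i=\theta_i+e_i,\qquad E(e_i)=0,\qquad E(e_ie_i')=I\qquad(i=1,\dots,k),\tag{1·1}$$

the errors being independent. They need not be identically distributed or have densities or higher moments, and the co-ordinates of $e_i$ may be dependent. For example, $x_i$ might be the standardized Gauss–Markov estimator in the $i$th of $k$ linear models. Write $X$ and $\theta$ for the $p\times k$ matrices with columns $x_i$ and $\theta_i$. A rule $\delta$ has risk $R(\theta,\delta)=E\|\delta-\theta\|^2$, where $\|A\|^2=\operatorname{tr}(AA')$. The usual rule $\delta^0=X$ has risk $pk$.

Among rules which multiply every $x_i$ by one fixed matrix, the best at $\theta$ is

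$$\delta^*=(I-B)X,\qquad B=(I+\theta\theta'/k)^{-1}.$$

It saves $k\operatorname{tr}B$ over $\delta^0$, whatever the error distributions. Following Efron & Morris (1972), but keeping $\theta$ fixed, we define the *relative savings loss*

$$RSL(\theta,\delta)=\frac{R(\theta,\delta)-R(\theta,\delta^*)}{R(\theta,\delta^0)-R(\theta,\delta^*)}=1-\frac{pk-R(\theta,\delta)}{k\operatorname{tr}B}.\tag{1·2}$$

A bound $RSL\le\rho<1$ for all $\theta$ says that $\delta$ dominates $\delta^0$. It also has an empirical Bayes meaning. Under any prior with $E(\theta\theta'/k)=A$, convexity gives $E(\operatorname{tr}B)\ge\operatorname{tr}(I+A)^{-1}$. Hence $\delta$ earns at least the proportion $1-\rho$ of the savings of the linear Bayes rule $\{I-(I+A)^{-1}\}X$. Such bounds are delicate because $\operatorname{tr}B$ may be arbitrarily small, so that very rare errors can outweigh the entire savings.

For normal errors and normal priors, Efron and Morris found a dominating rule which loses exactly the proportion $(p+1)/k$ of the Bayes savings. Their improved version, the plus-rule, is

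$$\delta^+=(I-M)X,\qquad M=\phi(S),\qquad S=XX'/q,\tag{1·3}$$

where $q=k-p-1$ and $\phi(s)=\min(1,1/s)$ acts on the eigenvalues. For $p=1$ this is the positive-part James–Stein rule. They defended its practical value with an example in which the errors were not normal. We ask what property of the errors is really needed, and what replaces $(p+1)/k$.

The answer is the *Lindeberg fraction*

$$\Lambda=\max_\Pi\Lambda(\Pi),\qquad \Lambda(\Pi)=\frac1{k\operatorname{rank}\Pi}\sum_{i=1}^kE\left(\frac{|\Pi e_i|^4}{k+|\Pi e_i|^2}\right),\tag{1·4}$$

where $\Pi$ ranges over nonzero orthogonal projections. For normal errors $p/(k+p)\le\Lambda\le(p+2)/k$. Below, $c$ and $C$ denote positive universal constants which may change from line to line.

In §3 we show that every rule, even one designed for the given errors, has $RSL\ge c\Lambda$ at some $\theta$, possibly after the errors have been reflected in a subspace. To attain this order we propose

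$$\delta^\dagger=\delta^++\frac ak\,NXD^{-1}Q,\tag{1·5}$$

where $a$ is a universal constant and

$$N=(I+S)^{-1},\qquad Q=(I_k+X'X/q)^{-1},\qquad D=\operatorname{diag}(Q_{11}^{1/2},\dots,Q_{kk}^{1/2}).$$

Our main result, in §6, is that under (1·1)

$$\Lambda\le c\quad\text{implies}\quad RSL(\theta,\delta^\dagger)\le C\Lambda<1\ \text{ for every }\theta.$$

For fixed $p$, it follows that Lindeberg's condition is necessary and sufficient for the linear savings to be attainable in the limit, uniformly in $\theta$.

The correction in (1·5) is needed only for very heavy tails. In §4 we show that $\delta^+$ itself has $RSL\le C\Lambda$ if $k\ge10p$ and the directional third absolute moments are at most $k^{1/2}$. In §5 we show that, already for $p=1$, no lower moment will do. Section 7 treats linear models with unknown variance and bounded kurtosis. We have not tried to make the constants small, and we do not prove domination when $k$ is close to $p$.

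Inadmissibility without normality is not new. James & Stein (1961) obtained it under a fourth moment assumption, and Brown (1966) for general location problems. Shinozaki (1984) gave dominating rules for independent co-ordinates under moment conditions. Spherical errors are reviewed by Brandwein & Strawderman (1990), and Tsukuma (2010) treated matrix plus-rules for elliptical errors. Fathi, Goldstein, Reinert & Saumard (2022) bounded the risk of shrinkage in high dimensions by means of Stein kernels and zero-bias couplings. The linear Bayes comparison appears in Hartigan (1969) and Efron & Morris (1973). For later work on the Efron–Morris rule and its criterion, see Matsuda & Strawderman (2022) and Chakraborty & Xue (2026). We know of no earlier result giving the attainable order of (1·2) for arbitrary errors, even for $p=1$.

## 2. The Lindeberg fraction

Put $\omega(t)=t^2/(1+t)$, so that

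$$\Lambda(\Pi)\operatorname{rank}\Pi=\sum_iE\,\omega(|\Pi e_i|^2/k).$$

The function $\omega$ is increasing and convex, lies between $\frac12\min(t,t^2)$ and $\min(t,t^2)$, and satisfies $\omega(\lambda t)\le\lambda^2\omega(t)$ for $\lambda\ge1$. Also $\Lambda(I)\le\Lambda\le p\Lambda(I)$. Thus for fixed $p$, $\Lambda\to0$ if and only if

$$k^{-1}\sum_iE(|e_i|^2;\ |e_i|^2>\epsilon k)\to0\quad\text{for every }\epsilon>0,\tag{2·1}$$

which is Lindeberg's condition.

LEMMA 1. *We have $p/(k+p)\le\Lambda(I)\le\Lambda\le1$. If $0\le A\le I$, then $\sum_iE\,\omega(e_i'Ae_i/k)\le\Lambda\operatorname{tr}A$.*

*Proof.* The first assertion follows from Jensen's inequality and $\omega(t)\le t$. For the second, write $A=\int_0^1\Pi_u\,du$, where $\Pi_u$ projects on the eigenvectors with eigenvalues exceeding $u$, and use convexity. ∎

Here are three examples.

(i) If $E|u'e_i|^m\le\kappa$ for all $i$ and all unit vectors $u$, where $2<m\le4$, then $\omega(t)\le t^{m/2}$ gives $\Lambda\le\kappa(p/k)^{m/2-1}$.

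(ii) In a linear model $e_i=O'\nu_i$, where $O$ has orthonormal columns. Suppose the disturbances $\nu_{ij}$ are independent with mean zero, variance one and fourth moments at most $\kappa$. For a projection $\Pi$ of rank $r$, expansion gives $E|\Pi\nu_i|^4\le r(r+2+\kappa)$. Therefore

$$\Lambda\le(p+2+\kappa)/k.\tag{2·2}$$

(iii) Suppose instead that the disturbances are independent copies of any $\nu$ with mean zero and variance one. Split each into its centred parts on $|\nu|\le L$ and $|\nu|>L$. Using $\omega(t)\le t^2$ for the first part and $\omega(t)\le t$ for the second, we get

$$\Lambda\le16\{(p+2+4L^2)/k+E(\nu^2;\ |\nu|>L)\}.\tag{2·3}$$

In this case $\Lambda\to0$ if and only if $p/k\to0$.

## 3. A lower bound for every rule

THEOREM 1. *Fix errors satisfying (1·1). Let $\delta$ be any rule, possibly depending on their distributions, and let $RSL_\Gamma$ denote (1·2) when every $e_i$ is replaced by $\Gamma e_i$. Then*

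$$\sup_{\Gamma\ \mathrm{orthogonal}}\ \sup_\theta RSL_\Gamma(\theta,\delta)\ge c\Lambda,\qquad \sup_\theta RSL(\theta,\delta)\ge c\Lambda(I).$$

For rules satisfying $\delta(\Gamma X)=\Gamma\delta(X)$, such as (1·3) and (1·5), the supremum over $\Gamma$ can be omitted.

*Proof.* Fix $\Pi$ of rank $r$, and choose co-ordinates in which $e_i=(u_i,v_i)$, with $u_i$ the component in the range of $\Pi$. Suppose that $RSL\le\rho$ for all $\theta$ under both sets of errors $(u_i,sv_i)$, $s=\pm1$. It suffices to prove $\rho\ge c\Lambda(\Pi)$, and we may assume $\rho<1$.

Choose $s$ by tossing a fair coin. Let the first $r$ co-ordinates $\xi_i$ of $\theta_i$ be the sum of two independent copies of $u_i$, and let the other co-ordinates be independent $\mathcal N(0,\tau^2)$. If $\tilde e$ is the error matrix, no rule has average savings exceeding $E\|E(\tilde e\mid X)\|^2$.

Let $X_1$ consist of the first $r$ rows of $X$, and $X_2$ of the rest. As $\tau\to\infty$, $(\tilde e,X_1,X_2/\tau)$ converges in total variation to a triple whose last member is independent of the first two. Hence the bound on the savings tends to $E\|E(\tilde e\mid X_1)\|^2$. This is immediate for a bounded function of $\tilde e$, and follows for $\tilde e$ by approximation in mean square.

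By symmetry, $E(sv_i\mid X_1)=0$ and $E(u_i\mid X_1)=\frac13(\xi_i+u_i)$, so the limit is $\frac13kr$. Also $\operatorname{tr}B\ge\operatorname{tr}(I_r+W)^{-1}$, where $W=\sum\xi_i\xi_i'/k$. Write

$$E\operatorname{tr}(I_r+W)^{-1}=\tfrac13r+G.$$

Then $(1-\rho)(\frac13r+G)\le\frac13r$. Since $0\le G\le\frac23r$, we obtain $\rho\ge G/r$.

To bound $G$, pass from $A_1=3I$ to $A_{k+1}=I+W$ by the steps $A_{i+1}=A_i+\Delta_i$, where $\Delta_i=(\xi_i\xi_i'-2I)/k$. Omitting subscripts,

$$(A+\Delta)^{-1}=A^{-1}-A^{-1}\Delta A^{-1}+A^{-1}\Delta(A+\Delta)^{-1}\Delta A^{-1}.$$

The middle term has mean zero. Let $z$ be a unit vector along $\xi$, so that $\Delta z=\lambda z$ with $\lambda=(|\xi|^2-2)/k$, and put $b=z'Az$. The trace of the last term is at least

$$\frac{|A^{-1}\Delta z|^2}{z'(A+\Delta)z}\ge\frac{\lambda^2}{b^2(b+\lambda)}.$$

This is convex in $b$, and $E(b\mid\xi)=3$. Therefore

$$G\ge\frac1{27k}\sum_iJ_i,\qquad J_i=E\frac{(|\xi_i|^2-2)^2}{k+|\xi_i|^2}.\tag{3·1}$$

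We claim that $d=E\big||\xi_i|^2-2\big|\ge\frac15r$. For $r\ge2$, use $E|\xi_i|^2=2r$. For $r=1$, take independent copies $z_1,\dots,z_4$ of $u_i$. The identity

$$(z_1+z_3)^2-(z_1+z_4)^2-(z_2+z_3)^2+(z_2+z_4)^2=2(z_1-z_2)(z_3-z_4)$$

gives $4d\ge2(E|u_i|)^2\ge\frac12(E|\xi_i|)^2$. Since also $E|\xi_i|\ge(2-d)/\sqrt2$, we cannot have $d<\frac15$.

The Cauchy–Schwarz inequality now gives $J_i\ge d^2/(k+2r)\ge1/(75k)$. By convexity,

$$E\frac{|u_i|^4}{k+|u_i|^2}\le E\frac{|\xi_i|^4}{k+|\xi_i|^2}\le2J_i+\frac8k\le602J_i.$$

With (3·1), this proves $\rho\ge G/r\ge c\Lambda(\Pi)$. ∎

## 4. Relative savings loss of the plus-rule

Integration by parts is not available under (1·1). We instead remove one error at a time, in the manner of Lindeberg, and use rank-one formulae familiar from random matrix theory (Bai & Silverstein, 2010).

Assume in this section that $k\ge10p$. Then $q\ge\frac45k$ and $p/q\le\min(\frac18,2\Lambda)$. Put $T=\operatorname{tr}B$ and $Y=X/\sqrt q=\Theta+\mathcal E$, with columns $y_j=\vartheta_j+\varepsilon_j$. Thus $S=YY'$, and $\varepsilon_j$ has covariance $I/q$. For bounded $g$, the rule $\delta=X-q^{1/2}g(Y)$ satisfies

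$$1-RSL(\theta,\delta)=\frac q{kT}\,E\{2\langle\mathcal E,g\rangle-\|g\|^2\},\tag{4·1}$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product.

Write $|v|_A=(v'Av)^{1/2}$ and $w_j=Ny_j$, and call $h_j=y_j'Ny_j$ the *leverage* of column $j$. A subscript $-j$ means that this column is deleted. We have

$$M\le2N,\quad h_j<1,\quad\sum h_j\le p,\quad\sum|w_j|^2\le\operatorname{tr}N,\quad N_{-j}=N+\frac{w_jw_j'}{1-h_j}\le I.\tag{4·2}$$

A superscript $(j)$ means that $\varepsilon_j$ is set to zero, and $E_j$ is expectation over $\varepsilon_j$ alone.

If $0\le A\le I$ does not involve $\varepsilon_j$, then $|\varepsilon_j|_A>\frac12$ has conditional probability at most $4p/q\le\frac12$. Hence, for any $F\ge0$ not involving $\varepsilon_j$,

$$E(F)\le2E(F;\ |\varepsilon_j|_A\le\tfrac12).\tag{4·3}$$

LEMMA 2. *Let $Y$ and $Y_0$ be any matrices of the same size, $N=(I+YY')^{-1}$ and $N_0=(I+Y_0Y_0')^{-1}$. Then*

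$$(\operatorname{tr}N)^{1/2}\le(\operatorname{tr}N_0)^{1/2}+\|(Y-Y_0)Y_0'N_0\|.\tag{4·4}$$

*If they differ in just one column, by a vector $\varepsilon$ with $|\varepsilon|_{N_0}\le\frac12$, then $\frac49N_0\le N\le4N_0$.*

*Proof.* Multiply the identity $I=N_0+YY_0'N_0-(Y-Y_0)Y_0'N_0$ on the left by $N^{1/2}\le I$. The matrix $N^{1/2}(I,Y)$ has orthonormal rows, and $\|N_0\|^2+\|Y_0'N_0\|^2=\operatorname{tr}N_0$. This gives (4·4). For the second assertion, the norms $|v|_{N^{-1}}$ and $|v|_{N_0^{-1}}$ differ by at most $|v'\varepsilon|\le\frac12|v|_{N_0^{-1}}$. ∎

Define

$$\alpha_j=|\varepsilon_j|_{N^{(j)}},\qquad\eta_j=h_j^{(j)},\qquad\Omega_j(A)=E_j\,\omega(\varepsilon_j'A\varepsilon_j),$$

where $\Omega_j$ is regarded as a nonrandom function of the matrix $A$. Lemma 1 gives

$$\sum_j\Omega_j(A)\le C\Lambda\operatorname{tr}A\qquad(0\le A\le I).\tag{4·5}$$

LEMMA 3. *Both $E\operatorname{tr}N$ and $E\operatorname{tr}N^{(j)}$ are at most $2T$, and*

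$$\sum_jE\alpha_j^2\le CT,\qquad\sum_jE\,\omega(\alpha_j^2)\le C\Lambda T,\qquad\sum_jE(\eta_j\operatorname{tr}N^{(j)})\le CpT.$$

*Proof.* Apply (4·4) with $Y_0=\Theta$. Then $N_0\le B$ and

$$E\|\mathcal E\Theta'N_0\|^2=(p/q)\|N_0\Theta\|^2\le\tfrac18T.$$

Setting one error to zero only reduces this expectation. The two trace bounds follow, and so does the first sum, since $E_j\alpha_j^2=\operatorname{tr}N^{(j)}/q$.

By (4·3) and Lemma 2, $E\,\omega(\alpha_j^2)=E\,\Omega_j(N^{(j)})\le CE\,\Omega_j(N)$. Now sum, using (4·5).

Finally, $\eta_j\le\frac92h_j+2\alpha_j^2$ when $\alpha_j\le\frac12$. Thus (4·3) gives

$$E(\eta_j\operatorname{tr}N^{(j)})\le CE(h_j\operatorname{tr}N)+C(p/q)T,$$

and we sum using (4·2). ∎

One kind of event needs separate treatment: a column of high leverage may be nearly cancelled by its own error. With $w=w_j^{(j)}$, define

$$\zeta_j=\frac{|w'\varepsilon_j|}{(1-\eta_j)^{1/2}}\,1\{\eta_j>\tfrac12,\ |w'\varepsilon_j|\ge\tfrac14\},\qquad Z=\sum_jE\zeta_j.\tag{4·6}$$

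LEMMA 4. *Omit the subscript $j$, and write $M_0,N_0$ for $M^{(j)},N^{(j)}$. Then*

$$|\varepsilon|_N\le6\alpha+\zeta,\tag{4·7}$$

$$\varepsilon'(My-M_0\vartheta)\ge\varepsilon'M_0\varepsilon-C\{\alpha^2\eta+\omega(\alpha^2)+\zeta\},\tag{4·8}$$

$$E_j\operatorname{tr}(M-M_0)\le C(\eta+p/q)\operatorname{tr}N_0.\tag{4·9}$$

*Proof.* Lemma 2 gives (4·7) when $\alpha\le\frac12$. For $\alpha>\frac12$ we use $N\le N_{-j}=N_0+ww'/(1-\eta)$ and distinguish three cases.

(a) If $\eta\le\frac12$, then $(w'\varepsilon)^2\le\eta\alpha^2$ gives $|\varepsilon|_N^2\le2\alpha^2$.

(b) If $\eta>\frac12$ and $|w'\varepsilon|\ge\frac14$, then $|\varepsilon|_N\le\alpha+\zeta$.

(c) Otherwise $w'y=\eta+w'\varepsilon>\frac14$, so $\lambda=w'\varepsilon/w'y$ has $|\lambda|\le1$. Since $w'(\varepsilon-\lambda y)=0$,

$$|\varepsilon|_N\le|\varepsilon-\lambda y|_{N_0}+|y|_N\le2\alpha+2\le6\alpha.$$

This proves (4·7).

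Next we use a weighted form of the standard argument for Lipschitz functions of matrices (Bhatia, 1997). Let $\Delta=S-S^{(j)}=\varepsilon y'+\vartheta\varepsilon'$. If $S^{(j)}u=su$ and $Sv=tv$, then

$$u'(M-M_0)v=\{\phi(t)-\phi(s)\}u'v,\qquad u'\Delta v=(t-s)u'v.$$

Because $1/\phi$ has Lipschitz constant one, $|\phi(t)-\phi(s)|\le\phi(s)\phi(t)|t-s|$. Summing squares over the two eigenbases gives

$$\|M_0^{-1/2}(M-M_0)M^{-1/2}\|\le\|M_0^{1/2}\Delta M^{1/2}\|\le|\varepsilon|_{M_0}|y|_M+|\vartheta|_{M_0}|\varepsilon|_M.\tag{4·10}$$

Suppose $\alpha\le\frac12$. Then $M,M_0\le8N_0$, so for all $u,v$,

$$|u'(M-M_0)v|\le C\alpha(\eta^{1/2}+\alpha)|u|_{N_0}|v|_{N_0}.$$

The left side of (4·8) equals $\varepsilon'M_0\varepsilon+\varepsilon'(M-M_0)y$, so the choice $u=\varepsilon$, $v=y$ proves (4·8). Letting $u=v$ run through an orthonormal basis gives $\operatorname{tr}(M-M_0)\le C(\eta+\alpha^2)\operatorname{tr}N_0$.

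Suppose $\alpha>\frac12$. Then $|\varepsilon'My|\le2|\varepsilon|_N$, $|\varepsilon'M_0\vartheta|\le2\alpha$ and $\varepsilon'M_0\varepsilon\le2\alpha^2$. Since $\alpha+\alpha^2\le C\omega(\alpha^2)$, (4·8) follows from (4·7). Also (4·4) gives

$$\operatorname{tr}M\le4\operatorname{tr}N_0+4|\varepsilon|^2|w|^2\le C(\alpha^2+|\varepsilon|^2)\operatorname{tr}N_0.$$

The two trace estimates yield (4·9), because $E_j\alpha^2\le E|\varepsilon|^2=p/q$. ∎

LEMMA 5. *For a universal constant $C_1$,*

$$E\{2\langle\mathcal E,MY\rangle-\|MY\|^2\}\ge(1-C\Lambda)T-C_1Z.$$

*Proof.* We have $E(\varepsilon_j'M^{(j)}\vartheta_j)=0$ and $E_j(\varepsilon_j'M^{(j)}\varepsilon_j)=\operatorname{tr}M^{(j)}/q$. Sum (4·8) over $j$ and apply (4·9) and Lemma 3. Since $k\ge q$,

$$E\langle\mathcal E,MY\rangle\ge E\operatorname{tr}M-C(\Lambda T+Z).\tag{4·11}$$

Now $2\operatorname{tr}M-\|MY\|^2=\operatorname{tr}f(S)$, where $f(s)=2-s$ for $s\le1$ and $f(s)=1/s$ for $s\ge1$. The function $f$ is convex, and hence so is $\operatorname{tr}f(S)$. As $E(S)=(k/q)B^{-1}\ge I$,

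$$E\operatorname{tr}f(S)\ge(q/k)T\ge(1-C\Lambda)T.\qquad∎$$

THEOREM 2. *Assume (1·1), $k\ge10p$, and $E|u'e_i|^3\le\mu$ for all $i$ and all unit vectors $u$. Then for every $\theta$,*

$$RSL(\theta,\delta^+)\le C(\Lambda+\mu pk^{-3/2}).$$

*In particular $RSL(\theta,\delta^+)\le C\Lambda$ if $\mu\le k^{1/2}$.*

*Proof.* In (4·6), the vector $\hat w=w/(1-\eta_j)^{1/2}$ has length at most one by (4·2). Since $\zeta_j\le16(w'\varepsilon_j)^2|\hat w'\varepsilon_j|$, Hölder's inequality gives

$$E_j\zeta_j\le16\mu q^{-3/2}|w|^2\le16\mu q^{-3/2}\eta_j\operatorname{tr}N^{(j)}.$$

By Lemma 3,

$$Z\le C\mu pk^{-3/2}T.\tag{4·12}$$

The theorem follows from Lemma 5 and (4·1). ∎

## 5. The plus-rule with fewer than three moments

The term $Z$ reflects a real defect of the plus-rule.

THEOREM 3. *Let $p=1$. There is a symmetric distribution with a smooth density, variance one and finite absolute moments of every order below three, such that for independent errors with this distribution*

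$$\sup_\theta RSL(\theta,\delta^+)=\infty\qquad\text{for every }k\ge3.$$

*Thus the positive-part James–Stein rule does not dominate $X$ for any $k\ge3$, although $\Lambda\to0$.*

*Proof.* Let $e=z+\xi$, with independent summands. Here $z\sim\mathcal N(0,\frac19)$, and $\xi$ takes each of the values $\pm4^n$ with probability $n4^{-3n}$ $(n\ge1)$ and is otherwise zero. Then $\operatorname{var}\xi=\frac89$, and $e$ has the stated properties.

Fix $k$, put $t=4^n$ and $\theta=(t+1,0,\dots,0)$, and let $n\to\infty$. The savings are at most $2\sum_jE\{e_jg_j(x)\}$, where $g(x)=\min(1,q/|x|^2)\,x$ is bounded. Let $F$ be the event $\xi_1=-t$, of probability $nt^{-3}$.

Outside $F$ we have $|t+\xi_1|\ge\frac34t$. Hence the event that $F$ fails and $|x_1|<\frac12t$ has probability $o(t^{-4})$, and on it $|e_1|\le2t$. In particular,

$$\sum_{j\ge2}E\{e_jg_j(x)\}\le(k-1)E\min(1,q/x_1^2)=O(t^{-2}).$$

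Let $x^0$ be $x$ with $x_1$ replaced by $\theta_1$. Then $g_1(x^0)=O(t^{-1})$, and

$$E\{e_1g_1(x)\}=E[e_1\{g_1(x)-g_1(x^0)\}].$$

When $|x_1|\ge\frac12t$, the difference in braces is $O(|e_1|t^{-2})$. For positive $x_1$ this follows from $|\partial g_1/\partial x_1|\le q/x_1^2$, and for negative $x_1$ from $|e_1|\ge t$ and $g_1=O(t^{-1})$. So the complement of $F$ contributes $O(t^{-2})$.

The event $F$ contributes $nt^{-3}\{-mt+O(1)\}$, where

$$m=E\,g_1(1+z_1,e_2,\dots,e_k).$$

This is positive, because $g_1$ is odd in its first argument and has the sign of that argument. The savings are therefore at most $\{O(1)-2mn\}t^{-2}$, whereas $k\operatorname{tr}B\sim k^2t^{-2}$. ∎

## 6. An improved version of the plus-rule

In §5 one large column hides the fact that the others could profitably be shrunk. A small part of those unused savings is enough to pay for the occasions on which the large column is cancelled. The correction in (1·5) collects that part.

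THEOREM 4. *There are positive universal constants $a$, $c_0$ and $C$ with the following property. For all $p$ and $k$, and all errors satisfying (1·1) and $\Lambda\le c_0$, the rule (1·5) has*

$$RSL(\theta,\delta^\dagger)\le C\Lambda<1\quad\text{for every }\theta.$$

*In particular $R(\theta,\delta^\dagger)<R(\theta,\delta^0)$ for every $\theta$.*

We take $c_0\le\frac1{11}$, so that $k\ge10p$ and §4 applies. Put

$$H=Y'NY=I-Q,\qquad P_i=(1-h_i)^{1/2},\qquad P(Y)=\sum_iP_i.$$

Differentiation gives $\nabla P=-NYD^{-1}Q$. Thus $\delta^\dagger$ corresponds in (4·1) to $g=MY+(a/k)\nabla P$.

The rows of $D^{-1}Q$ with $h_i\le\frac12$ form a matrix of operator norm at most $\sqrt2$. There are at most $2p$ other rows, each of length at most one since $Q^2\le Q$. Hence $D^{-1}Q$ has operator norm at most $2\sqrt p$. Writing $\nabla_jP$ for column $j$ of $\nabla P$, we get

$$\|\nabla P\|^2\le4p\operatorname{tr}N,\qquad|v'\nabla_jP|\le2\sqrt p\,|v|_N.\tag{6·1}$$

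With $\ell_i=y_i'N_{-i}y_i$, we also have

$$P_i=(1+\ell_i)^{-1/2},\qquad h_i=\frac{\ell_i}{1+\ell_i},\qquad w_i=\frac{N_{-i}y_i}{1+\ell_i}.\tag{6·2}$$

For $i\ne j$, let $N_{-ij}$ be $N$ with both columns deleted, and define

$$\beta_{ij}^2=\varepsilon_j'N_{-i}^{(j)}\varepsilon_j\ge\alpha_j^2,\qquad F_{ij}=\{\vartheta_j'N_{-ij}\vartheta_j\le4\}.$$

The event $F_{ij}$ does not involve $\varepsilon_j$.

LEMMA 6. *For each $j$,*

$$\varepsilon_j'\{\nabla_jP-(\nabla_jP)^{(j)}\}\ge c\sum_{i\ne j}1\{F_{ij},\ \beta_{ij}\le\tfrac12\}\,P_i^{(j)}(\beta_{ij}^2-\alpha_j^2)-C\sqrt p\,(\alpha_j^2+\zeta_j).\tag{6·3}$$

*Proof.* If $\alpha_j>\frac12$, the sum vanishes, and the result follows from (6·1) and (4·7). Suppose $\alpha_j\le\frac12$. Write $\varepsilon=\varepsilon_j$ and move column $j$ along $y_j(t)=\vartheta_j+t\varepsilon$. With dots for derivatives, the left side of (6·3) is $\int_0^1\ddot P\,dt$.

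Put $n=\varepsilon'N\varepsilon$ and $b=Y'N\varepsilon$. By Lemma 2, $|b|^2\le n\le4\alpha_j^2$ along the path. From $\dot N=-N(\varepsilon y_j'+y_j\varepsilon')N$ we find, for $i\ne j$,

$$\dot P_i=b_iH_{ij}/P_i,\qquad\dot b_i=-nH_{ij}-b_ib_j,\qquad\dot H_{ij}=b_i(1-h_j)-b_jH_{ij}.$$

Since $y_j'N_{-i}y_j=h_j+H_{ij}^2/P_i^2$, these give

$$\ddot P_i=\Gamma_i-\frac{H_{ij}}{P_i}(nH_{ij}+2b_ib_j),\qquad\Gamma_i=(1-y_j'N_{-i}y_j)\frac{b_i^2}{P_i}\ge0.$$

Similarly $\dot P_j=-P_jb_j$ and $\ddot P_j=P_j\{2b_j^2-n(1-h_j)\}\ge-n$. We have $\sum_{i\ne j}H_{ij}^2/P_i^2\le4p$ and $\sum_iH_{ij}^2\le1$. The Cauchy–Schwarz inequality therefore gives

$$\ddot P\ge\sum_{i\ne j}\Gamma_i-7\sqrt p\,n.$$

It remains to integrate $\Gamma_i$. Let $A=N_{-ij}$ and $m(t)=1+y_j'Ay_j$. Then $N_{-i}=A-Ay_jy_j'A/m$, so by (6·2)

$$\Gamma_i=\frac{L(t)^2}{m^3(1+\ell_i)^{3/2}},\qquad L(t)=m\,\varepsilon'N_{-i}y_i=m\,\varepsilon'Ay_i-(\varepsilon'Ay_j)(y_j'Ay_i).$$

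The terms in $t^2$ cancel in $L$. It is thus affine, and so $\int_0^1L^2\,dt\ge\frac14L(0)^2$.

On $F_{ij}$ we have $A\le5N_{-i}^{(j)}$. If also $\beta_{ij}\le\frac12$, then $1\le m(t)\le11$, and Lemma 2 gives $\ell_i(t)\le4\ell_i(0)$. Hence

$$\int_0^1\Gamma_i\,dt\ge c\,\frac{(\varepsilon'N_{-i}^{(j)}y_i)^2}{(1+\ell_i^{(j)})^{3/2}}=c\,\frac{(\varepsilon'w_i^{(j)})^2}{P_i^{(j)}}=cP_i^{(j)}(\beta_{ij}^2-\alpha_j^2),$$

the last step by (4·2). ∎

LEMMA 7. *If $\Lambda$ is below a sufficiently small universal constant, then for a universal $c_1>0$,*

$$E\langle\mathcal E,\nabla P\rangle\ge k(c_1Z-C\Lambda T).$$

*Proof.* Define

$$K_i=\frac{|w_i|^2}{P_i}=P_i(\operatorname{tr}N_{-i}-\operatorname{tr}N),\qquad U_i=P_i\operatorname{tr}N_{-i},\qquad V_i=h_iU_i,$$

and put $V=\sum_iEV_i$. We shall compare both $Z$ and $E\langle\mathcal E,\nabla P\rangle$ with $V$. Since $|N_{-i}y_i|^2\le\ell_i\operatorname{tr}N_{-i}$ and $U_i=K_i+P_i\operatorname{tr}N$,

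$$K_i\le V_i\le K_i+h_i\operatorname{tr}N,\qquad\sum_iEU_i\le V+2kT.\tag{6·4}$$

By (6·2), if $N_{-i}$ and $\ell_i$ change by bounded factors, then so do $P_i$, $U_i$ and $V_i$. By Lemma 2 this applies to the removal of $\varepsilon_j$, $j\ne i$, when $\beta_{ij}\le\frac12$. Thus (4·3) gives

$$EU_i^{(j)}\le CEU_i,\qquad E\{P_i^{(j)}\Omega_j(N_{-i}^{(j)})\}\le CE\{P_i\,\Omega_j(N_{-i})\}.\tag{6·5}$$

First we bound $Z$. By (4·6) and (6·4),

$$E_j\zeta_j\le4q^{-1}V_j^{(j)}\,1\{\ell_j^{(j)}>1\}.$$

If $\ell_j^{(j)}>1$ and $|\varepsilon_j|_{N_{-j}}\le\frac12$, then $\frac14\le\ell_j/\ell_j^{(j)}\le\frac94$. Since $N_{-j}$ does not involve $\varepsilon_j$, we then have $V_j^{(j)}\le CV_j$. By (4·3),

$$Z\le CV/k.\tag{6·6}$$

Next, sum (6·3) over $j$ and take expectations. The left side becomes $E\langle\mathcal E,\nabla P\rangle$. We have $\beta^2\le5\omega(\beta^2)$ for $\beta>\frac12$. So, by (6·5), (4·5) and (6·4), removing the conditions $\beta_{ij}\le\frac12$ costs at most

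$$C\sum_i\sum_{j\ne i}E\{P_i^{(j)}\Omega_j(N_{-i}^{(j)})\}\le C\Lambda\sum_iEU_i\le C\Lambda(V+kT).$$

Moreover,

$$E_j\{P_i^{(j)}(\beta_{ij}^2-\alpha_j^2)\}=K_i^{(j)}/q\ge(V_i^{(j)}-h_i^{(j)}\operatorname{tr}N^{(j)})/q.$$

Using $\sum_ih_i^{(j)}\le p\le2k\Lambda$, Lemma 3 and (6·6), we obtain

$$E\langle\mathcal E,\nabla P\rangle\ge\frac ck\sum_i\sum_{j\ne i}E(V_i^{(j)};F_{ij})-C\Lambda(V+kT).\tag{6·7}$$

Finally we bound the double sum from below. Fix $i$. Since $\sum_{j\ne i}y_j'N_{-i}y_j\le p$, at least $\frac12k$ of the events

$$G_{ij}=\{y_j'N_{-i}y_j\le\tfrac12\}\qquad(j\ne i)$$

occur. With $A=N_{-ij}$, the event $G_{ij}$ is $\{|y_j|_A\le1\}$, and on it $\frac12A\le N_{-i}\le A$. With $\tau=|\vartheta_j|_A$, we always have

$$A/(1+\tau^2)\le N_{-i}^{(j)}\le A.$$

On $G_{ij}\cap F_{ij}$, where $\tau\le2$, it follows that $V_i\le CV_i^{(j)}$. On $G_{ij}$ with $\tau>2$, it follows that $\ell_i^{(j)}\le2\ell_i$, and hence

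$$V_i\le U_i\le C\tau^2U_i^{(j)}.$$

In the latter case $G_{ij}$ requires $|\varepsilon_j|_A\ge\frac12\tau$, which has conditional probability at most $4p/(q\tau^2)$. The factors $\tau^2$ cancel, and (6·5) yields

$$\tfrac12k\,EV_i\le\sum_{j\ne i}E(V_i;G_{ij})\le C\sum_{j\ne i}E(V_i^{(j)};F_{ij})+Cp\,EU_i.$$

Sum over $i$, use (6·4), and substitute in (6·7). The result is

$$E\langle\mathcal E,\nabla P\rangle\ge(c-C\Lambda)V-Ck\Lambda T.$$

For small $\Lambda$, the lemma follows from (6·6). ∎

*Proof of Theorem 4.* Put $g=MY+(a/k)\nabla P$, which is bounded. From $\|MY\|^2\le2\operatorname{tr}N$, (6·1) and Lemma 3,

$$E\|g\|^2-E\|MY\|^2\le C(a\sqrt p/k+a^2p/k^2)T\le C(a+a^2)\Lambda T.$$

Lemmas 5 and 7 now give

$$E\{2\langle\mathcal E,g\rangle-\|g\|^2\}\ge\{1-C(1+a^2)\Lambda\}T+(2ac_1-C_1)Z.$$

Take $a=C_1/(2c_1)$ and apply (4·1), noting that $1-q/k\le C\Lambda$. Decreasing $c_0$ if necessary makes the resulting bound less than one. ∎

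COROLLARY 4.1. *For all $p$ and $k$ and all errors satisfying (1·1),*

$$c\Lambda\le\inf_\delta\ \sup_{\Gamma\ \mathrm{orthogonal}}\ \sup_\theta RSL_\Gamma(\theta,\delta)\le C\Lambda.$$

*For fixed $p$ and a triangular array of such errors, rules with $\sup_\theta RSL\to0$ exist if and only if Lindeberg's condition (2·1) holds. In that case $\delta^\dagger$ is such a rule.*

*Proof.* The fraction $\Lambda$ is unchanged by $\Gamma$. For the upper bound use $\delta^\dagger$ if $\Lambda\le c_0$, and otherwise $\delta^0$, which has $RSL=1$. The remaining assertions follow from Theorems 1 and 4 and $\Lambda\le p\Lambda(I)$. ∎

## 7. Application to linear models

Consider $k$ regressions $z_i=F\beta_i+\sigma\nu_i$ with a common $n\times p$ design matrix $F$ of rank $p$. Suppose all $nk$ disturbances $\nu_{ij}$ are independent with mean zero and variance one, and take the loss $\sum|F(\hat\beta_i-\beta_i)|^2$. Multiplying the Gauss–Markov estimators by $(F'F)^{1/2}/\sigma$ gives (1·1).

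If $\sigma$ is known and the disturbances have any common distribution, (2·3) and Theorem 4 apply. The rule $\delta^\dagger$ dominates the Gauss–Markov estimator as soon as $k/p$ exceeds a constant depending only on that distribution. Its greatest relative savings loss tends to zero with $p/k$, uniformly in the design.

If $\sigma$ is unknown, the residuals need not be independent of the estimators. We therefore divide the regressions into two groups, as nearly equal in size as possible. In each group we apply (1·3), replacing $\sigma^2$ by the pooled residual mean square of the other group, and making no adjustment if this is zero. Call the resulting rule $\hat\delta^+$.

THEOREM 5. *Suppose $n>p$ and $E\nu_{ij}^4\le\kappa$ for all $i,j$. There is a universal $C$ such that, if $k>C(p+\kappa)$, then*

$$RSL(\theta,\hat\delta^+)\le C(p+\kappa)/k<1$$

*for every $\theta$ and $\sigma$.*

*Proof.* First consider (1·1) with $k\ge10p$ and $\mu\le k^{1/2}$, so that $Z\le C\Lambda T$ by (4·12). Using the variance $v\sigma^2$ in place of $\sigma^2$ replaces $\phi$ by $\phi_v(s)=\min(1,v/s)$. We claim that the resulting rule has

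$$RSL\le C\{\Lambda+(v-1)^2\}.\tag{7·1}$$

The case $v=0$ is trivial. For $v>0$ we now have $M\le(1+v)N$, and (4·10) holds with the factor $1/v$ in its bounds.

If $\frac12\le v\le2$, Lemma 4 and (4·11) remain valid with different constants. Checking the ranges separated by $s=1$ and $s=v$ gives

$$2\phi_v(s)-s\phi_v(s)^2\ge\{1-(v-1)^2\}f(s).$$

The proof of Lemma 5 then yields (7·1).

For other $v$, note that $|y|_M^2\le v$ and $|\vartheta|_{M_0}^2\le v$. Use the modified (4·10) when $\alpha\le\frac12$, and (4·7) when $\alpha>\frac12$, to obtain

$$\varepsilon'(My-M_0\vartheta)\ge-C(1+v)(\alpha^2+\zeta).$$

Also $\|MY\|^2\le v(1+v)\operatorname{tr}N$. By Lemma 3 and (4·1), $RSL\le C(1+v)^2\le9C(v-1)^2$. This proves (7·1).

In the present models $\mu^2\le3+\kappa$, so (7·1) applies to each group, conditionally on the other. A residual mean square on $m\ge\lfloor k/2\rfloor$ degrees of freedom has $E(v-1)^2\le(2+\kappa)/m$, by the expansion preceding (2·2). With (2·2), each group therefore has relative savings loss at most $\rho=C(p+\kappa)/k$.

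If the groups have sizes $k_1,k_2$ and matrices $B_1,B_2$, convexity gives

$$k_1\operatorname{tr}B_1+k_2\operatorname{tr}B_2\ge k\operatorname{tr}B.$$

When $\rho<1$, the total savings are thus at least $(1-\rho)k\operatorname{tr}B$. ∎
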